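\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof that CLL Model Checking of Continuous-time Markov Chains Is Decidable under Schanuel's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CLL Model Checking under Schanuel's Conjecture}
\institute{}
\maketitle

\begin{abstract}
A continuous-time Markov chain (CTMC) moves its initial distribution along a curve of distributions, and continuous linear-time logic (CLL) describes time-bounded properties of this curve. Guan and Yu showed that model checking finite CTMCs with rational data against CLL is decidable if Schanuel's conjecture holds. This paper gives a short, self-contained proof of their theorem. Multiple roots, common roots and roots at a prescribed rational distance are all handled by two elementary tests: Taylor's formula at algebraic times, and an identity $uf=vp^k$ at transcendental times. The proof needs no factorization of polynomial-exponential functions and no earlier algorithm for their roots. The conjecture is used once, and only for termination. A small example illustrates the method.
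\end{abstract}

\section{Introduction}
\emph{Continuous-time Markov chains (CTMCs)} are a standard model of random systems that evolve in real time. Their exact verification goes back to Aziz et al.~\cite{aziz}, whose logic measures sets of runs through the states. One can instead follow the probability distribution over the states, as Agrawal et al.~\cite{agrawal} did in discrete time. Guan and Yu~\cite{guanyu} brought this view to CTMCs with \emph{continuous linear-time logic (CLL)}. Its atomic proposition $\pair{s}{\cI}$ says that the probability of state $s$ lies in the interval $\cI$. Its \emph{multiphase timed until formulas} $\Phi_0U^{\cT_1}\Phi_1\cdots U^{\cT_n}\Phi_n$ carry bounded time intervals and restart the clock after each phase. Their main theorem is that, for finite CTMCs with rational data, CLL model checking is decidable subject to Schanuel's conjecture.

The probability of a state is a \emph{polynomial-exponential function (PEF)} of time, so it is easy to approximate. The difficulty lies in three coincidences that approximation cannot confirm. A probability may touch a threshold without crossing it. Two thresholds may be met at the same instant. Two such instants may differ by exactly a time bound of the formula. The proof in~\cite{guanyu} deals with these by factoring PEFs, showing that square-free PEFs have no multiple real root other than $0$, and calling two earlier algorithms: one for root isolation~\cite{huang} and one for the Bounded Continuous Skolem Problem~\cite{chonev}. It then propagates families of intervals through the formula.

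In this paper, we treat the three coincidences together. We make the time bounds integers and lay the unit intervals of time on top of each other, as in~\cite{orw}. What remains is to find the pattern of signs of finitely many functions on $[0,1]$. At an algebraic time, all their derivatives can be tested for zero exactly. At a transcendental root $\tau$ of one of them, some derivative $p$ of that function has a simple root, which is visible numerically. If $f$ is any of the functions and vanishes to order $k$ at $\tau$, we write $f/p^k$ in lowest terms as $v/u$. Schanuel's conjecture prevents $u$ and $v$ from both vanishing at $\tau$, and so neither does. The identity
\[
uf=vp^k
\]
is then a checkable proof that $f$ has the same roots near $\tau$ as $p^k$. The algorithm searches for such proofs.

The theorem is due to Guan and Yu, and our contribution is its proof:
\begin{itemize}
\item \emph{Certifying} the signs of finitely many PEFs and their shifts by two elementary tests, which replace factorization, the simple-root lemma and both imported algorithms;
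\item \emph{Deducing} the full theorem from one table of signs, with an algorithm that is correct unconditionally and halts if Schanuel's conjecture holds.
\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:pre} lists the classical facts we use. Sections~\ref{sec:ctmc} and~\ref{sec:cll} recall the model and the logic. Section~\ref{sec:mc} proves the theorem from three auxiliary results, which are proved in Appendix~\ref{app}. Section~\ref{sec:case} works through an example, Section~\ref{sec:related} compares proofs and credits the ideas we borrow, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
Let $\Alg$ be the field of complex algebraic numbers. In the usual representation of these numbers, arithmetic, conjugation, equality testing, approximation and finding the roots of a univariate polynomial are effective~\cite{cohen}. From transcendental number theory we need one theorem and the conjecture.

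\begin{theorem}[Lindemann--Weierstrass~\cite{baker}]\label{thm:lw}
If $\beta_1,\dots,\beta_n\in\Alg$ are distinct, then $e^{\beta_1},\dots,e^{\beta_n}$ are linearly independent over $\Alg$.
\end{theorem}

\begin{conjecture}[Schanuel~\cite{lang}]
If $z_1,\dots,z_n\in\mathbb{C}$ are linearly independent over $\Rat$, then
$\operatorname{trdeg}_{\Rat}\Rat(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\geq n$.
\end{conjecture}

\emph{Linear real arithmetic} consists of the first-order sentences over $\Real$ whose atoms are linear equations and inequalities with rational coefficients. It is decidable, for instance by Fourier--Motzkin elimination; see also~\cite{ferrante}. A property is \emph{semi-decidable} if some procedure halts exactly on the inputs that have it.

\section{CTMCs as Distribution Transformers}\label{sec:ctmc}
The definitions in this section and the next are those of~\cite{guanyu}.

\begin{definition}
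A \emph{symbolized CTMC} $(S,Q,\mathscr{I})$ consists of a finite set $S$ of states, a matrix $Q\in\Rat^{S\times S}$ with nonnegative off-diagonal entries and zero column sums, and a finite set $\mathscr{I}$ of subintervals of $[0,1]$ with rational endpoints.
\end{definition}

An initial distribution $\mu\in\Rat^S$ evolves to $\mu_t=e^{Qt}\mu$ at time $t\geq0$. The map $\sigma_\mu\colon t\mapsto\mu_t$ is its \emph{execution path}. The \emph{atomic propositions} are the pairs $\pair{s}{\cI}\in S\times\mathscr{I}$, and $\mu_t\models\pair{s}{\cI}$ means that $\mu_t(s)\in\cI$.

\section{Continuous Linear-time Logic}\label{sec:cll}
\begin{definition}
A \emph{state formula} is a Boolean combination of $\mathbf{true}$ and atomic propositions. A \emph{path formula} is a Boolean combination of $\mathbf{true}$ and until formulas
\[
\psi=\Phi_0U^{\cT_1}\Phi_1\cdots U^{\cT_n}\Phi_n .
\]
Here the $\Phi_k$ are state formulas, and the $\cT_k\subseteq[0,\infty)$ are bounded intervals (open, closed or half-open) with rational endpoints.
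\end{definition}

Boolean connectives have their usual meaning. The path $\sigma_\mu$ satisfies $\psi$ when, for some $t\in\cT_1$, the formula $\Phi_0$ holds throughout $\cT_1\cap[0,t)$ and the path starting from $\mu_t$ satisfies $\Phi_1U^{\cT_2}\cdots U^{\cT_n}\Phi_n$. A lone state formula is evaluated at the start of the path. In absolute time, $\sigma_\mu\models\psi$ is therefore the statement $\theta_0(0)$, where $\theta_n(x)$ is $\mu_x\models\Phi_n$ and $\theta_{k-1}(x)$ is
\begin{equation}\label{eq:sem}
\exists y\,\Bigl[\,y-x\in\cT_k\ \land\ \theta_k(y)\ \land\ \forall z\,\bigl((z-x\in\cT_k\land z<y)\rightarrow\mu_z\models\Phi_{k-1}\bigr)\Bigr].
\end{equation}

\section{CLL Model Checking}\label{sec:mc}
\begin{problem}[CLL Model-checking Problem]\label{prob}
The input is a symbolized CTMC, a rational initial distribution $\mu$ and a CLL path formula $\varphi$. Does $\sigma_\mu\models\varphi$ hold?
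\end{problem}

\begin{theorem}\label{thm:main}
If Schanuel's conjecture holds, then Problem~\ref{prob} is decidable. More precisely, there is an algorithm whose answer is correct whenever it halts, and which halts on every input if the conjecture holds.
\end{theorem}

We work in a ring that contains the PEFs with algebraic data and also their shifts by algebraic numbers.

\begin{definition}
Let $\cE$ be the ring of entire functions that are finite sums of terms
\[
c\,t^m e^{\lambda t+\beta},\qquad c,\lambda,\beta\in\Alg,\quad m\in\{0,1,2,\dots\}.
\]
An element of $\cE$ is \emph{real} if it takes real values on $\Real$.
\end{definition}

Elements of $\cE$ are given as lists of terms, so they can be enumerated, added, multiplied and differentiated effectively. The first lemma collects routine facts, all unconditional.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For each state $s$ and integer $j\geq 0$, the function $t\mapsto\mu_{j+t}(s)$ is a real element of $\cE$ and can be computed.
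\item[(b)] Equality and being real are decidable in $\cE$. The sign ($-$, $0$ or $+$) of a real element at a real algebraic point can be computed.
\item[(c)] Given $f\in\cE$ and real algebraic $a<b$, it is semi-decidable that $f$ has no root in $[a,b]$.
\end{enumerate}
\end{lemma}

The second lemma is the only place where the conjecture is applied. The \emph{order} of a nonzero $f\in\cE$ at $\tau$ is the least $k\geq0$ with $f^{(k)}(\tau)\neq0$.

\begin{lemma}\label{lem:lowest}
Assume Schanuel's conjecture. If nonzero $f,g\in\cE$ have the same order at a transcendental number $\tau$, then $uf=vg$ for some $u,v\in\cE$ with $u(\tau)\neq0$ and $v(\tau)\neq0$.
\end{lemma}

This lemma supplies the second of the following two tests.

\begin{definition}\label{def:cert}
Let $\cF$ be a finite set of nonzero real elements of $\cE$, and let $a<b$ be real algebraic numbers. A \emph{certificate} for $[a,b]$ consists of a real $p\in\cE$ such that $p(a)<0<p(b)$ and $p'$ has no root in $[a,b]$, together with, for each $f\in\cF$, an integer $k\geq0$ and one of the following:
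\begin{enumerate}
\item[(C1)] an endpoint $c\in\{a,b\}$ such that $f^{(j)}(c)=0$ for all $j<k$, while $f^{(k)}$ has no root in $[a,b]$;
\item[(C2)] elements $u,v\in\cE$ that have no root in $[a,b]$ and satisfy $uf=vp^k$.
\end{enumerate}
\end{definition}

Test (C1) shows that $f$ has no root in $(a,b)$, and test (C2) shows that $f$ has the same roots there as $p^k$. The multipliers $u$ and $v$ need not be real.

A \emph{sign table} of a finite set of real functions records, for some subdivision $0=\tau_0<\dots<\tau_r=1$, the sign of each function at each $\tau_i$ and on each $(\tau_i,\tau_{i+1})$, where that sign must be constant. The table contains only $r$ and the signs, and not the points $\tau_i$. Searching for a partition of $[0,1]$ into intervals with certificates gives the next result.

\begin{theorem}\label{thm:table}
There is an algorithm that, given a finite set $\cF$ of real elements of $\cE$, returns a sign table of $\cF$ whenever it halts. If Schanuel's conjecture holds, it halts on every input.
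\end{theorem}

One sign table is enough to decide a formula.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $D$ be a common denominator of the endpoints of the time intervals in $\varphi$. Replacing $Q$ by $Q/D$ and each time interval $\cT$ by $D\cT$ only changes the unit of time, so we may assume that these endpoints are integers. Choose an integer $H\geq1$ that is at least $\sum_k\sup\cT_k$ for every until formula in $\varphi$. By~\eqref{eq:sem}, $\sigma_\mu\models\varphi$ is a first-order sentence whose variables may be restricted to $[0,H]$.

Apply Theorem~\ref{thm:table} to the functions
\[
t\mapsto\mu_{j+t}(s)-c,
\]
where $j\in\{0,\dots,H-1\}$, $\pair{s}{\cI}$ occurs in $\varphi$, and $c$ is an endpoint of $\cI$. They are real elements of $\cE$ by Lemma~\ref{lem:basic}(a). Let $\tau_0<\dots<\tau_r$ be a subdivision underlying the resulting table, and let $h\colon\Real\to\Real$ interpolate linearly between the values
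\[
h(j+i/r)=j+\tau_i\qquad(j\in\mathbb{Z},\ 0\leq i\leq r).
\]
The map $h$ is an increasing bijection that fixes the integers and commutes with integer translations. Hence $y\leq x+m$ is equivalent to $h(y)\leq h(x)+m$ for every integer $m$.

Substitute $h(y)$ for every quantified variable $y$ of the sentence. This preserves its truth, since $h$ permutes $[0,H]$. By the equivalence above and $h(0)=0$, we can erase $h$ from all the time constraints in~\eqref{eq:sem}. It remains only in the conditions $\mu_{h(y)}\models\Phi$. The set of $y\in[0,H]$ satisfying such a condition is a union of points $l/r$ and intervals $(l/r,(l+1)/r)$ with $l\in\mathbb{Z}$, and the table tells us which ones. Writing out these unions gives a sentence of linear real arithmetic, which we decide. Only the computation of the table can fail to halt.\qed
\end{proof}

\section{Case Study}\label{sec:case}
Consider the chain that starts in $s_0$, moves to $s_1$ at rate $2$, and then moves to the absorbing state $s_2$ at rate $1$. With $w=e^{-t}$, we have $\mu_t(s_1)=2w(1-w)$ and $\mu_t(s_2)=(1-w)^2$. We check
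\[
\varphi=\pair{s_2}{[0,\tfrac14)}\,U^{[0,2]}\,\pair{s_1}{[\tfrac12,1]} .
\]
Probabilities always lie in $[0,1]$, so the functions that matter are
\[
f=\mu_t(s_1)-\tfrac12=-\tfrac12(1-2w)^2,\qquad
g=\mu_t(s_2)-\tfrac14=\tfrac14(1-2w)(3-2w),
\]
and their shifts by $1$. At time $\ln2$, the function $f$ touches zero just as $g$ crosses it.

One certificate covers $[0,1]$. Take $p=-f'=2w(1-2w)$. Then $p(0)<0<p(1)$, and $p'=2w(4w-1)$ is positive on $[0,1]$. The identities
\[
8w^2f=-p^2,\qquad 8wg=(3-2w)\,p
\]
give (C2) for $f$ and $g$, and the two shifts pass (C1) with $k=0$. The sign table is
\[
\begin{array}{c|ccccc}
 &\ 0\ &\ (0,\tau_1)\ &\ \tau_1\ &\ (\tau_1,1)\ &\ 1\ \\ \hline
f(t)&-&-&0&-&-\\
g(t)&-&-&0&+&+\\
f(t+1)&-&-&-&-&-\\
g(t+1)&+&+&+&+&+
\end{array}
\]
Here $r=2$, so $h(\frac12)=\tau_1$, and $\sigma_\mu\models\varphi$ becomes the true sentence
\[
\exists y\in[0,2]\ \bigl(y=\tfrac12\ \land\ \forall z\in[0,2]\ (z<y\rightarrow z<\tfrac12)\bigr).
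\]

\section{Related Works}\label{sec:related}
The closest proofs rest on factorization. Chonev, Ouaknine and Worrell~\cite{chonev} decide, under Schanuel's conjecture, whether a PEF has a root in a bounded interval. They split it into irreducible factors and treat three types of factor separately, according to their behaviour under conjugation. Guan and Yu~\cite{guanyu} isolate the roots of the square-free part by the algorithm of~\cite{huang}. To test whether two roots differ by a rational $q$, they apply the result of~\cite{chonev} to $f_1(t)^2+f_2(t+q)^2$. That step needs an additional argument, because the shift introduces coefficients $e^{\lambda q}$ and the result is stated for algebraic coefficients. Our ring $\cE$ contains these constants from the start. Xu, Mei, Guan and Yu~\cite{xu} check quantum CTMCs by factoring into irreducibles, isolating the roots of each factor and operating on intervals.

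The theorem also follows from the conditional decidability of the real field with exponentiation and restricted sine and cosine, an extension of the work of Macintyre and Wilkie~\cite{mw} that is discussed in~\cite{chonev}. That deduction is brief, but it leaves all the difficulty inside a much stronger result.

Several of our ingredients are borrowed. The count of transcendence degrees in Lemma~\ref{lem:lowest} adapts the argument of~\cite[Proposition~5]{chonev} that coprime PEFs have no common nonzero root. Fischler and Rivoal~\cite[Theorem~1.7]{fr} state this for two PEFs divided by their greatest common divisor. They also point out that $e^t-e$ and $e^{\sqrt2\,t}-e^{\sqrt2}$ share a root but no factor. Both functions lie in $\cE$, which explains why algebraic times have their own test. Exact sign tests by Theorem~\ref{thm:lw} appear in~\cite{aziz}, and derivatives are a standard tool in root isolation~\cite{achatz,strzebonski}. Searching for a finite witness whose existence follows from Schanuel's conjecture is the pattern of~\cite{mw,richardson}. The stacking of unit intervals comes from Ouaknine, Rabinovich and Worrell~\cite{orw}, and the invariance under $h$ is the idea behind the clock regions of Alur and Dill~\cite{alurdill}.

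What we add is Definition~\ref{def:cert}. It compares every function with a power of one real function $p$, which is obtained by differentiation and has a simple root by construction. Thus we never ask whether a factor is real or has simple roots, and we never compare two separately computed roots.

\begin{remark}
The proof of Theorem~\ref{thm:main} does not depend on the pattern of quantifiers in~\eqref{eq:sem}, and $\cE$ is closed under products. Still subject to Schanuel's conjecture, it therefore also covers arbitrarily nested bounded until operators, and atomic propositions that are polynomial inequalities in $\mu_t$ with rational coefficients.
\end{remark}

\section{Conclusion}\label{sec:end}
We have reproved that CLL model checking is decidable under Schanuel's conjecture. The roots that matter are certified by Taylor's formula or by a fraction in lowest terms, and the rest is linear real arithmetic. The algorithm is an exhaustive search, chosen to keep the proof short, and we claim no bound on its running time.

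\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) Computing the Jordan form of $Q$ over $\Alg$ expresses $\mu_t(s)$ as a sum of terms $c\,t^me^{\lambda t}$ with $c,\lambda\in\Alg$. Substitute $j+t$ for $t$ and expand. The result is real because $Q$ and $\mu$ are.

(b) The functions $t^me^{\lambda t}$ are linearly independent over $\mathbb{C}$, and the numbers $e^\beta$ with $\beta\in\Alg$ are linearly independent over $\Alg$ by Theorem~\ref{thm:lw}. So an element of $\cE$ is zero exactly when all coefficients cancel on collecting the terms with equal $(m,\lambda,\beta)$. An element is real exactly when conjugating all its $c,\lambda,\beta$ gives the same element. Its value at an algebraic point is a constant in $\cE$, so it can be tested for zero. The sign of a nonzero real value is found by approximation.

(c) Compute, term by term, a rational $M$ with $|f'|\leq M$ on $[a,b]$. Then $f$ has no root in $[a,b]$ if and only if, for some integer $N\geq1$ and $\delta=(b-a)/N$, we have $|f(a+i\delta)|>M\delta$ for $i=0,\dots,N$. Search over $N$ and the numerical precision until these strict inequalities are confirmed.\qed
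\end{proof}

\subsection{Proof of Lemma~\ref{lem:lowest}}
\begin{proof}
Let $a_1,\dots,a_n\in\Alg$ be a $\mathbb{Z}$-basis of the additive group generated by all the $\lambda$ and $\beta$ that occur in $f$ and $g$. Put
\[
\xi(t)=(t,\ e^{a_1},\dots,e^{a_n},\ e^{a_1t},\dots,e^{a_nt}).
\]
Multiplying $f$ and $g$ by the same power of $\prod_i e^{a_it+a_i}$ affects neither the hypothesis nor the conclusion. We may thus assume that $f=F\circ\xi$ and $g=G\circ\xi$ for nonzero polynomials $F,G$ over $\Alg$ in $2n+1$ variables.

The $2n$ numbers $a_1,\dots,a_n,a_1\tau,\dots,a_n\tau$ are linearly independent over $\Rat$. Indeed, a relation reads $\alpha+\alpha'\tau=0$, where $\alpha,\alpha'$ are rational combinations of the $a_i$, and the transcendence of $\tau$ forces $\alpha=\alpha'=0$. These numbers and their exponentials lie in the field $\Alg(\xi(\tau))$. By Schanuel's conjecture, some $2n$ of the $2n+1$ coordinates of $\xi(\tau)$ are therefore algebraically independent over $\Alg$. Let $Y$ be the tuple of the corresponding variables, and let $X$ be the remaining one.

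Write $F/G=V/U$ with $U,V$ coprime in the Euclidean ring $\Alg(Y)[X]$. Clearing denominators in this fraction and in B\'ezout's identity, we obtain $U,V,A,B\in\Alg[X,Y]$ and a nonzero $W\in\Alg[Y]$ with
\[
UF=VG,\qquad AU+BV=W.
\]
Then $u=U\circ\xi$ and $v=V\circ\xi$ lie in $\cE$ and satisfy $uf=vg$. By the choice of $Y$, the polynomial $W$ does not vanish at $\xi(\tau)$, so $u(\tau)$ and $v(\tau)$ are not both zero. If $k$ is the common order of $f$ and $g$ at $\tau$, differentiating $uf=vg$ exactly $k$ times gives
\[
u(\tau)f^{(k)}(\tau)=v(\tau)g^{(k)}(\tau).
\]
Both derivatives are nonzero, so neither $u(\tau)$ nor $v(\tau)$ is zero.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}
\begin{proof}
The zero function is recognized by Lemma~\ref{lem:basic}(b) and has sign $0$ everywhere, so we assume $0\notin\cF$.

\smallskip\noindent\emph{The algorithm.}
Enumerate all finite partitions of $[0,1]$ at algebraic points, with a candidate certificate for each closed piece. By Lemma~\ref{lem:basic}(b) and~(c), every condition in Definition~\ref{def:cert} is semi-decidable. Interleave the checks of all candidates, and stop when every piece of some partition is certified.

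\smallskip\noindent\emph{Reading off the table.}
On a certified piece $[a,b]$, the function $p$ is strictly increasing and has a single root $\tau\in(a,b)$. If $f$ passes (C1), then for each $t\in(a,b)$ Taylor's formula gives an $\eta\in[a,b]$ with
\[
f(t)=f^{(k)}(\eta)\,(t-c)^k/k!\neq0 .
\]
If $f$ passes (C2), then $f$ and $p^k$ have the same roots in $[a,b]$. In both cases, $f$ has a constant nonzero sign on each of $(a,\tau)$ and $(\tau,b)$. Find rationals $q_-,q_+\in(a,b)$ with $p(q_-)<0<p(q_+)$. Evaluating $f$ at $a,q_-,q_+,b$ by Lemma~\ref{lem:basic}(b) gives its signs on $[a,b]\setminus\{\tau\}$. Its sign at $\tau$ is $0$ if it passes (C2) with $k\geq1$, and is its sign at $q_-$ otherwise. Joining the pieces gives a sign table.

\smallskip\noindent\emph{Termination.}
Assume Schanuel's conjecture. We show that a certified partition exists. On pieces where only (C1) is used, we take $p=t-(a+b)/2$. The members of $\cF$ are nonzero entire functions, so the set $Z$ of their roots in $[0,1]$ is finite. Fix $\tau\in Z$, and let $k_f\geq0$ be the order of $f\in\cF$ at $\tau$.
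\begin{itemize}
\item Suppose that $\tau$ is algebraic. No $f^{(k_f)}$ vanishes near $\tau$, so (C1) with $c=\tau$ certifies $[\tau-\varepsilon,\tau]$ and $[\tau,\tau+\varepsilon]$ for all small rational $\varepsilon>0$.
\item Suppose that $\tau$ is transcendental. Choose $g\in\cF$ with $k_g\geq1$ and put $p=\pm g^{(k_g-1)}$, with the sign chosen so that $p'(\tau)>0$. Then $p$ is real and has order $1$ at $\tau$, so each $f\in\cF$ has the same order there as $p^{k_f}$. Lemma~\ref{lem:lowest} gives $u_ff=v_fp^{k_f}$ with $u_f(\tau)v_f(\tau)\neq0$. By continuity, (C2) certifies every short enough closed interval with rational endpoints and with $\tau$ in its interior.
\end{itemize}
Choose these intervals inside $[0,1]$, omitting the outer one if $\tau\in\{0,1\}$, and so short that those belonging to different points of $Z$ are disjoint. The remaining closed pieces of $[0,1]$ have algebraic endpoints and contain no point of $Z$. They are certified by (C1) with $k=0$.\qed
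\end{proof}

\end{document}
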